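\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{nt}[thm]{Notation}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\md}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Capital Injections under Markovian Interest Rates\\ of Arbitrary Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We minimise the expected discounted capital injections that keep an insurer solvent when the interest rate can be negative. Eisenberg and Kr\"uhner solved this problem for a Brownian surplus and two interest rate regimes, assuming that the expected discount factor decays exponentially. We allow any Markov additive surplus, modulated by a strong Markov process on a Polish space, and any locally bounded function of that process as the interest rate. Whenever the value is finite, a barrier strategy is optimal. A recursion yields approximations with relative error at most $1/n$ in every such model. We determine exactly when the value is finite in two cases: an irreducible finite chain with integrable L\'evy surpluses, and a Vasicek rate correlated with a Brownian surplus. In the second case the optimal barrier has a linear asymptote with an explicit slope. In the original two-regime model it is obtained from one explicit scalar equation.

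\medskip\noindent
{\it Key words:} negative interest rate, capital injections, Markov additive process, Vasicek model, barrier strategy.

\smallskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40, 91G05.
\end{abstract}

\section{Introduction}
The deposit rate of the European Central Bank stayed below zero from 2014 until 2022, and the Bank of Japan gave up its negative policy rate only in 2024. Negative rates can thus last for years and pass through many levels. For the owners of an insurance company this changes the timing of recapitalisation. Under a positive rate a payment should be put off as long as possible. Under a negative rate every delay raises its present value, and it may pay to provide capital which will perhaps never be needed.

Discounted capital injections have been studied as a measure of risk by Dickson and Waters \cite{dw} and by Eisenberg and Schmidli \cite{es}, among others. Negative rates were brought into the problem by Eisenberg and Kr\"uhner \cite{ek}, whose work is the closest to ours. Their surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$. The interest rate is independent of it and leaves its two states $\delta_1\le0<\delta_2$ with intensities $\lambda_1,\lambda_2$. Under the condition
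\begin{equation}\label{eq:EK}
\delta_1>-\frac{\lambda_1\delta_2}{\lambda_2+\delta_2}
\end{equation}
they show in \cite[Theorem 3.7]{ek} that a barrier strategy is optimal and that the value function is convex and $\mathcal C^2$. The value function and the barrier arise as limits of a recursion over the regime switches, without an error bound.

More general surplus models have since been treated in problems combining injections and dividends. Noba et al.\ \cite{npy} and Mata L\'opez et al.\ \cite{mnpy} consider finitely many L\'evy regimes, and Noba \cite{noba} admits a general modulating process. In these papers the discount rate is bounded below by a positive constant, so that capital is injected only at zero. Xu et al.\ \cite{xxz} do obtain early injections, for a Brownian surplus with deterministic financing costs on a finite horizon. Diffusive interest rates appear in the dividend problems of Bandini et al.\ \cite{bdfg} and Eisenberg et al.\ \cite{eks}.

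Here the surplus is a general Markov additive process, and the interest rate is a locally bounded function of the modulating process. We obtain the following.
\begin{itemize}
\item If the value is finite, then a barrier strategy is optimal, and it is the largest optimal strategy. No moment, ergodicity or Feller condition is needed, nor a lower bound on the rate. The $n$th function of our recursion has relative error at most $1/n$ (Theorem \ref{t:main}).
\item For an irreducible finite chain with integrable L\'evy surpluses, not all non-decreasing, we give a necessary and sufficient condition for finiteness. If every regime is a non-degenerate Brownian motion plus a compound Poisson process, a finite value function is a $\mathcal C^2$-solution of the Hamilton--Jacobi--Bellman equation, and the recursion converges uniformly with two derivatives (Theorem \ref{t:regimes}).
\item In the model of \cite{ek}, condition \eqref{eq:EK} is replaced by the sharp condition
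\begin{equation}\label{eq:sharp}
\delta_1\ge-k-\frac{\lambda_1(\delta_2+k)}{\lambda_2+\delta_2+k},\qquad k:=\frac{\mu^2}{2\sigma^2},
\end{equation}
and the barrier can be computed without any recursion (Example \ref{ex:two}).
\item For a Vasicek rate correlated with a Brownian surplus, we find the sharp condition for finiteness and, under this condition, the asymptote of the barrier at very negative rates (Theorem \ref{t:vasicek}).
\end{itemize}

Two classical ideas underlie Theorem \ref{t:main}. One is the decomposition of a monotone control into stopping problems, see Karatzas and Shreve \cite{ks} and Baldursson and Karatzas \cite{bk}. The other is the bounded penalisation of obstacle problems due to Lewy and Stampacchia \cite{ls}. We use it in a probabilistic form which requires no integrability of the discount factor. For other penalty methods in Markovian stopping see \cite{ps}, and for stopping with multiplicative costs see \cite{js}. Our finiteness criteria are related to those for exponential moments of L\'evy passage times in Aurzada et al.\ \cite{aim}, and one borderline case rests on a theorem of Kiefer and Wolfowitz \cite{kw}.

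Section 2 describes the model and gives sufficient conditions for finiteness. Section 3 solves the general problem and then returns to the two special models, where these conditions turn out to be necessary. Two auxiliary results are proved in the appendix.

\section{Model Setup}
The state of the economy is a process $J$ with values in a Polish space $\cS$, and the surplus is $X_t=x+Z_t$. The pair $(J,Z)$ is c\`adl\`ag and adapted to a right-continuous filtration $\mathcal F$, completed under the measure in use. Under $\P_\eta$ it starts in $(\eta,0)$, and its law is a Borel function of $\eta\in\cS$. We suppose that $(J,Z)$ is \emph{Markov additive}: for each stopping time $\tau$, on $\{\tau<\infty\}$, the conditional law of $(J_{\tau+t},Z_{\tau+t}-Z_\tau)_{t\ge0}$ given $\mathcal F_\tau$ is the law of $(J,Z)$ under $\P_{J_\tau}$. We write $\E_{x,\eta}$ to display the initial surplus. The interest rate and the discount factor are
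\[
r_t:=\delta(J_t),\qquad D_t:=\exp\Big(-\int_0^tr_s\md s\Big),
\]
where $\delta:\cS\to\R$ is Borel and bounded on compact sets.

A strategy $Y$ is admissible, written $Y\in\mathcal A$, if it is real-valued, adapted, right-continuous and non-decreasing with $Y_{0-}=0$ and $X+Y\ge0$. For $x\ge0$ the return function and the value function are
\[
V^Y(x,\eta):=\E_{x,\eta}\Big[\int_{[0,\infty)}D_t\md Y_t\Big],\qquad V(x,\eta):=\inf_{Y\in\mathcal A}V^Y(x,\eta).
\]

\begin{nt}
$\bullet$ The ruin time is $T:=\inf\{t\ge0:X_t<0\}$. A process evaluated at an infinite time is read as zero. In particular, $D_\tau=0$ on $\{\tau=\infty\}$.

\noindent$\bullet$ The \emph{barrier strategy} belonging to a Borel function $\beta:\cS\to[0,\infty]$ is
\begin{equation}\label{eq:barrier}
Y^\beta_t:=\lim_{\eps\downarrow0}\ \sup_{s<t+\eps}\big(\beta(J_s)-X_s\big)^+ .
\end{equation}
For $\beta=0$ this is the minimal-amount strategy $Y^0$ of \cite{ek}. Its return function is denoted by $V^0$.
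\end{nt}

If $Y$ is non-decreasing and right-continuous and $\tau_y:=\inf\{t\ge0:Y_t>y\}$, a change of variables gives
\begin{equation}\label{eq:layers}
\int_{[0,\infty)}D_t\md Y_t=\int_0^\infty D_{\tau_y}\md y .
\end{equation}
In particular,
\begin{equation}\label{eq:V0}
V^0(x,\eta)=\int_x^\infty u^0(y,\eta)\md y,\qquad u^0(y,\eta):=\E_{y,\eta}[D_T].
\end{equation}
We now introduce the two special models.

\medskip\noindent
\textbf{Model (R): finitely many regimes.} Here $J$ is an irreducible Markov chain on $\{1,\dots,N\}$, $N\ge2$, with generator $Q=(q_{ij})$, and $\delta_i:=\delta(i)$. With $\Lambda_i(t)$ the time spent in $i$ up to $t$, we let $Z_t=\sum_iZ^i_{\Lambda_i(t)}$. The $Z^i$ are integrable L\'evy processes, independent of each other and of $J$. We exclude the trivial case where all of them are non-decreasing. For $\theta\ge0$ put
\[
\psi_i(\theta):=\ln\E[e^{-\theta Z^i_1}],\qquad F(\theta):=Q+\diag(\psi_i(\theta)-\delta_i).
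\]
Let $\kappa(\theta)$ be the Perron eigenvalue of $F(\theta)$, with $\kappa(\theta):=\infty$ if some $\psi_i(\theta)$ is infinite. When $\kappa(\theta)<\infty$, conditioning on $J$ and the Feynman--Kac formula give
\begin{equation}\label{eq:FK}
\E_i\big[D_te^{-\theta Z_t};J_t=j\big]=\big(e^{tF(\theta)}\big)_{ij}.
\end{equation}
Let $\ell$ and $h$ be positive left and right Perron vectors of $F(0)$.

\begin{prop}\label{p:R}
In Model (R), $V^0$ is finite everywhere under each of the following conditions:
\begin{itemize}
\item[(a)] $\kappa(0)<0$;
\item[(b)] $\kappa(0)=0$, $\ \sum_i\ell_ih_i\E[Z^i_1]>0$ and $\E[((Z^i_1)^-)^2]<\infty$ for all $i$;
\item[(c)] $\kappa(0)>0$ and $\kappa(\theta)\le0$ for some $\theta>0$.
\end{itemize}
Conversely, if $\kappa(0)=0$ and $V^0$ is finite everywhere, then (b) holds.
\end{prop}

\begin{proof}
Under (a), \eqref{eq:FK} gives $\E_i[D_n]\le Ce^{\kappa(0)n}$. Since $Y^0_{n+1}-Y^0_n\le\sup_{t\le1}|Z_{n+t}-Z_n|$, we get
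\[
V^0(x,i)\le e^{\max_j|\delta_j|}\ \max_j\E_j\Big[\sup_{t\le1}|Z_t|\Big]\ \sum_{n\ge0}Ce^{\kappa(0)n}<\infty .
\]
Under (c), let $g$ be a positive right Perron vector of $F(\theta)$. By \eqref{eq:FK}, $D_te^{-\theta Z_t}g_{J_t}$ is a positive supermartingale. As $Z_T\le-x$, optional stopping yields $u^0(x,i)\le Ce^{-\theta x}$, and \eqref{eq:V0} applies.

If $\kappa(0)=0$, the martingale $D_th_{J_t}/h_i$ is the density process of a new law $\tilde\P_i$ of $(J,Z)$. Under this law the $Z^i$ are unchanged, while $J$ has the jump rates $q_{jl}h_l/h_j$ and a stationary distribution proportional to $(\ell_jh_j)_j$. We have $u^0(x,i)=h_i\tilde\E_{x,i}[1/h_{J_T};T<\infty]$. By \eqref{eq:V0}, $V^0(0,i)$ therefore lies between two positive multiples of $\tilde\E_i[\sup_t(-Z_t)]$. By Lemma \ref{l:max}, this expectation is finite if and only if (b) holds.
\end{proof}

\noindent
\textbf{Model (V): Vasicek rate.} Here $\cS=\R$, $J=r$ and
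\[
\md r_t=a(\bar r-r_t)\md t+\nu\md B_t,\qquad Z_t=\mu t+\sigma W_t ,
\]
with $a,\nu,\sigma>0$ and $\bar r,\mu\in\R$. The Brownian motions $B$ and $W$ have correlation $\varrho\in[-1,1]$ and generate the filtration. Put
\[
r_\infty:=\bar r-\frac{\nu^2}{2a^2},\qquad \hat\mu:=\mu-\frac{\varrho\sigma\nu}{a},\qquad \kappa(\theta):=\frac{\sigma^2}2\theta^2-\hat\mu\theta-r_\infty .
\]
Then $\kappa(\theta)\le0$ for some $\theta>0$ if and only if
\begin{equation}\label{eq:Vcond}
r_\infty>0\qquad\text{or}\qquad\Big(\hat\mu>0\ \text{ and }\ r_\infty\ge-\frac{\hat\mu^2}{2\sigma^2}\Big).
\end{equation}
For $\theta\ge0$, let $\P^\theta$ have as density process the stochastic exponential of $-\theta\sigma W-\nu B/a$. For this purpose we work on the canonical space of $(W,B)$ and replace each stopping time by an almost surely equal one of the uncompleted right-continuous filtration. Under $\P^\theta$ the surplus has drift $-\kappa'(\theta)$, and $r$ is a Vasicek process with a shifted level $\bar r_\theta$. Set $\xi_t:=\theta X_t+r_t/a$. From $\int_0^tr_s\md s=\bar rt+(r_0-r_t+\nu B_t)/a$ we obtain
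\begin{equation}\label{eq:girsanov}
\E_{x,\eta}[D_\tau\Phi]=e^{-\theta x-\eta/a}\,\E^\theta_{x,\eta}\big[e^{\xi_\tau+\kappa(\theta)\tau}\Phi\big]
\end{equation}
for stopping times $\tau$ and $\mathcal F_\tau$-measurable $\Phi\ge0$. If $\kappa'(\theta)\ge0$, then $T$ is finite $\P^\theta$-almost surely.

\begin{prop}\label{p:V}
In Model (V) assume \eqref{eq:Vcond}, and let $\theta>0$ be the largest zero of $\kappa$. For every $p>0$ there is $k_p>0$ such that, with
\[
f_p(x,\eta):=e^{-\theta x}\cosh(p\eta)+k_p(1-e^{-\theta x}),
\]
the process $f_p(X_{t\wedge T},r_{t\wedge T})$ is a $\P^\theta$-supermartingale for $x\ge0$. Moreover, $V^0$ is finite everywhere.
\end{prop}

\begin{proof}
We have $\kappa'(\theta)\ge0$, so $c:=\sigma^2\theta^2/2+\theta\kappa'(\theta)>0$. The $\P^\theta$-generator of $(X,r)$ maps $f_p$ to
\[
e^{-\theta x}\Big[\big(c+\tfrac12\nu^2p^2\big)\cosh(p\eta)+\big(a(\bar r_\theta-\eta)-\varrho\sigma\nu\theta\big)p\sinh(p\eta)-ck_p\Big].
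\]
For large $|\eta|$ the term $-ap\eta\sinh(p\eta)$ dominates. Hence the bracket is negative on $\R$ once $k_p$ is large. Since $f_p>0$ for $x\ge0$, It\^o's formula proves the first claim. It follows that
\begin{equation}\label{eq:rT}
\E^\theta_{x,\eta}[e^{pr_T}]\le2f_p(x,\eta).
\end{equation}
Now \eqref{eq:girsanov} gives $u^0(x,\eta)\le2e^{-\theta x-\eta/a}f_{1/a}(x,\eta)$, which is integrable in $x$.
\end{proof}

\section{The Value Function and the Optimal Strategy}
Subsections \ref{s:perf} and \ref{s:rec} deal with the general model and make no finiteness assumption. The central object is the cost of one unit of capital which has to be provided at ruin or earlier,
\[
u(x,\eta):=\inf_{\tau\le T}\E_{x,\eta}[D_\tau],\qquad x\in\R,
\]
where $\tau$ runs through stopping times. This function takes values in $[0,1]$, is non-increasing in $x$ and equals $1$ for $x<0$. We define
\[
b(\eta):=\sup\{x:u(x,\eta)=1\}\in[0,\infty],\qquad\tau^*:=\inf\{t\ge0:u(X_t,J_t)=1\}.
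\]

\subsection{Performance of barrier strategies}\label{s:perf}
\begin{prop}\label{p:perf}
Let $x\ge0$ and $\eta\in\cS$.
\begin{itemize}
\item[(i)] Every $Y\in\mathcal A$ satisfies $V^Y(x,\eta)\ge\int_x^\infty u(y,\eta)\md y$.
\item[(ii)] Let $H\subseteq\R\times\cS$ be a Borel set containing $(-\infty,0)\times\cS$, such that $(y,\eta')\in H$ implies $(y',\eta')\in H$ for $y'<y$. Let $\tau_H$ be the entrance time of $(X,J)$ into $H$, and let $\beta(\eta'):=\sup\{y:(y,\eta')\in H\}$. If $\int_x^\infty\E_{y,\eta}[D_{\tau_H}]\md y$ is finite, then $Y^\beta$ is admissible and this integral is its return.
\end{itemize}
\end{prop}

\begin{proof}
(i) If $X_t+y<0$, then $Y_t>y$. Thus $\tau_y$ in \eqref{eq:layers} is at most the ruin time for the initial surplus $x+y$. Hence $\E_{x,\eta}[D_{\tau_y}]\ge u(x+y,\eta)$, and we integrate over $y$.

(ii) The function $\beta$ is Borel, and $Y^\beta$ is adapted because the filtration satisfies the usual conditions. For $Y^\beta$ we have $\tau_y=\inf\{t:X_t+y<\beta(J_t)\}$. With $\sigma_y:=\inf\{t:(X_t+y,J_t)\in H\}$ it follows that $\tau_{y'}\le\sigma_y\le\tau_y$ for $0\le y'<y$. Each path of $y\mapsto\tau_y$ has at most countably many discontinuities. By Fubini's theorem, $\tau_y=\sigma_y$ almost surely for almost every $y$. So $\E_{x,\eta}[\int_0^\infty D_{\tau_y}\md y]$ equals the integral in the statement. On $\{Y_t^\beta=\infty\}$ we have $\tau_y\le t$ for all $y$, whence $\int_0^\infty D_{\tau_y}\md y=\infty$. This event is therefore null. Since $Y^\beta\ge Y^0$, the strategy is admissible, and \eqref{eq:layers} gives its return.
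\end{proof}

\subsection{Recursion}\label{s:rec}
It remains to show that $u$ is Borel and that $\tau^*$ attains the infimum. A recursion over regime switches is not available, because $J$ may move continuously. Moreover, $D_t$ need not be integrable. We therefore split the discount factor in such a way that only random variables with values in $[0,1]$ occur.

Fix $n\ge1$ and put
\[
\Gamma_t:=\exp\Big(-(n+1)\int_0^tr_s^-\md s\Big),\qquad C_t:=\Gamma_tD_t=\exp\Big(-\int_0^t(r_s^++nr_s^-)\md s\Big),
\]
as well as $g_n(z):=\min\{(n+1)z,n\}$. For a Borel function $f:\R\times\cS\to[0,1]$ define
\[
\cK_nf(x,\eta):=\E_{x,\eta}[\Xi],\qquad\Xi:=C_T+\int_0^TC_tr_t^-g_n\big(f(X_t,J_t)\big)\md t .
\]
From $\md C_t\le-nr_t^-C_t\md t$ we get
\begin{equation}\label{eq:C}
C_T+\int_s^TnC_tr_t^-\md t\le C_s\qquad\text{for finite }s\le T .
\end{equation}
Hence $0\le\Xi\le1$, and $\cK_nf$ is again Borel with values in $[0,1]$. It equals $1$ for $x<0$. The operator $\cK_n$ preserves order. It also preserves the property of being non-increasing in $x$. To see this, compare two initial values pathwise and apply \eqref{eq:C} to the larger one, with $s$ the ruin time of the smaller one.

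We start from $u_{n,0}:=0$ and set $u_{n,m+1}:=\cK_nu_{n,m}$. These functions increase to a Borel function $u_n$ which is non-increasing in $x$, and $u_n=\cK_nu_n$ by monotone convergence. The approximations of the value function and of the barrier are
\[
V_n(x,\eta):=\int_x^\infty u_n(y,\eta)\md y,\qquad b_n(\eta):=\sup\Big\{x:u_n(x,\eta)\ge\frac n{n+1}\Big\}.
\]

\begin{lem}\label{l:mart}
The process $U_t:=u_n(X_{t\wedge T},J_{t\wedge T})$ is almost surely c\`adl\`ag, and $U_T=1$ on $\{T<\infty\}$. Furthermore,
\begin{equation}\label{eq:locmart}
D_{t\wedge T}U_t-\int_0^{t\wedge T}D_sr_s^-\big((n+1)U_s-n\big)^+\md s
\end{equation}
is a local martingale.
\end{lem}

\begin{proof}
For any $f$ as above and any stopping time $\tau\le T$, the Markov additive property gives
\begin{equation}\label{eq:markov}
\E_{x,\eta}[\Xi\mid\mathcal F_\tau]=C_\tau\cK_nf(X_\tau,J_\tau)+\int_0^\tau C_sr_s^-g_n\big(f(X_s,J_s)\big)\md s .
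\end{equation}
Take $f=u_n$. The choice $\tau=T$ shows that $U_T=1$ on $\{T<\infty\}$. The optional process
\[
M_t:=C_{t\wedge T}U_t+\int_0^{t\wedge T}C_sr_s^-g_n(U_s)\md s
\]
agrees at every finite stopping time with the c\`adl\`ag martingale $\E_{x,\eta}[\Xi\mid\mathcal F_t]$. By the optional section theorem the two are indistinguishable, so $U$ is c\`adl\`ag. Integration by parts gives, up to time $T$,
\[
\md(D_tU_t)=\Gamma_t^{-1}\md M_t+D_tr_t^-\big((n+1)U_t-g_n(U_t)\big)\md t .
\]
Finally, $(n+1)z-g_n(z)=((n+1)z-n)^+$.
\end{proof}

The next lemma contains the error bound.

\begin{lem}\label{l:sandwich}
Let $\tau^n:=\inf\{t\ge0:u_n(X_t,J_t)\ge n/(n+1)\}$. Then
\[
u_n(x,\eta)\le u(x,\eta)\le\E_{x,\eta}[D_{\tau^n}]\le\Big(1+\frac1n\Big)u_n(x,\eta).
\]
\end{lem}

\begin{proof}
By Lemma \ref{l:mart} we have $\tau^n\le T$, which gives the second inequality. The same lemma shows that $U_{\tau^n}\ge n/(n+1)$ on $\{\tau^n<\infty\}$ and that $DU$, stopped at $\tau^n$, is a non-negative local martingale. Hence $u_n(x,\eta)\ge\E_{x,\eta}[D_{\tau^n}U_{\tau^n}]$, and the third inequality follows.

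For the first one, fix a stopping time $\tau\le T$. We show by induction on $m$ that
\begin{equation}\label{eq:ind}
D_\zeta\,u_{n,m}(X_\zeta,J_\zeta)\le\E_{x,\eta}[D_\tau\mid\mathcal F_\zeta]\qquad\text{for all stopping times }\zeta\le\tau .
\end{equation}
This is trivial for $m=0$. Suppose it holds for $m$. Taking $\zeta=s\wedge\tau$, we get on $\{s<\tau\}$
\[
C_s\,g_n\big(u_{n,m}(X_s,J_s)\big)\le(n+1)\Gamma_s\,\E_{x,\eta}[D_\tau\mid\mathcal F_s].
\]
Now use \eqref{eq:markov} at $\zeta$ and at $\tau$, the bound $u_{n,m+1}\le1$ and Tonelli's theorem. On $\{\zeta<\infty\}$ this gives
\begin{align*}
C_\zeta\,u_{n,m+1}(X_\zeta,J_\zeta)&\le\E_{x,\eta}\Big[C_\tau+\int_\zeta^\tau C_sr_s^-g_n\big(u_{n,m}(X_s,J_s)\big)\md s\ \Big|\ \mathcal F_\zeta\Big]\\
&\le\E_{x,\eta}\Big[D_\tau\Big(\Gamma_\tau+\int_\zeta^\tau(n+1)r_s^-\Gamma_s\md s\Big)\ \Big|\ \mathcal F_\zeta\Big]=\Gamma_\zeta\,\E_{x,\eta}[D_\tau\mid\mathcal F_\zeta].
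\end{align*}
This is \eqref{eq:ind} for $m+1$. With $\zeta=0$ and $m\to\infty$ we find $u_n(x,\eta)\le\E_{x,\eta}[D_\tau]$.
\end{proof}

\begin{lem}\label{l:stop}
The function $u$ is Borel. We have $\tau^*\le T$, $u(X_{\tau^*},J_{\tau^*})=1$ on $\{\tau^*<\infty\}$, and $u(x,\eta)=\E_{x,\eta}[D_{\tau^*}]$. Every stopping time $\zeta\le T$ satisfies
\begin{equation}\label{eq:dpp}
u(x,\eta)\le\E_{x,\eta}\big[D_\zeta\,u(X_\zeta,J_\zeta)\big],\qquad\text{with equality if }\zeta\le\tau^* .
\end{equation}
If $\zeta\le T$ and $\E_{x,\eta}[D_\zeta]=u(x,\eta)$, then $\zeta\ge\tau^*$ almost surely.
\end{lem}

\begin{proof}
By Lemma \ref{l:sandwich}, $u_n\to u$ uniformly. Thus $u$ is Borel, and $u(X_{t\wedge T},J_{t\wedge T})$ is c\`adl\`ag and equals $1$ at $T$ on $\{T<\infty\}$. This proves the first two statements about $\tau^*$.

Let $\zeta_m:=\tau^*\wedge m\wedge\inf\{t:\int_0^t|r_s|\md s\ge m\}$. The local martingale \eqref{eq:locmart} is bounded up to $\zeta_m$, so
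\[
\E_{x,\eta}\big[D_{\zeta_m}u_n(X_{\zeta_m},J_{\zeta_m})\big]=u_n(x,\eta)+\E_{x,\eta}\Big[\int_0^{\zeta_m}D_sr_s^-\big((n+1)u_n(X_s,J_s)-n\big)^+\md s\Big].
\]
The last factor of the integrand lies in $[0,1]$. For $s<\tau^*$ it vanishes for large $n$, since $u_n(X_s,J_s)\le u(X_s,J_s)<1$. Dominated convergence yields $\E_{x,\eta}[D_{\zeta_m}u(X_{\zeta_m},J_{\zeta_m})]=u(x,\eta)$. On $\{\tau^*<\infty\}$ we have $\zeta_m=\tau^*$ for large $m$. Fatou's lemma gives $\E_{x,\eta}[D_{\tau^*}]\le u(x,\eta)$, so $\tau^*$ is optimal.

Given $\zeta\le T$, put $\tau':=\inf\{t\ge\zeta:u(X_t,J_t)=1\}\le T$. By the Markov additive property and the optimality just proved, the right-hand side of \eqref{eq:dpp} equals $\E_{x,\eta}[D_{\tau'}]$. If $\zeta\le\tau^*$, then $\tau'=\tau^*$. This proves \eqref{eq:dpp}. If $\zeta$ is optimal, then \eqref{eq:dpp} and $u\le1$ force $u(X_\zeta,J_\zeta)=1$ on $\{\zeta<\infty\}$, whence $\zeta\ge\tau^*$.
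\end{proof}

We can now solve the control problem.

\begin{thm}\label{t:main}
In the general Markov additive model of Section 2, the following holds for all $x\ge0$, $\eta\in\cS$ and $n\ge1$.
\begin{itemize}
\item[(i)] We have $V(x,\eta)=\int_x^\infty u(y,\eta)\md y$ and
\[
V_n\le V\le\Big(1+\frac1n\Big)V_n,\qquad u_n\le u\le\Big(1+\frac1n\Big)u_n .
\]
Moreover, $b_n\ge b$ and $b_n\to b$ pointwise.
\item[(ii)] Suppose $V(x,\eta)<\infty$. Then $V(\cdot,\eta)$ is finite, convex and non-increasing, $b(\eta)<\infty$, and the barrier strategy $Y^b$ is admissible and optimal. Every optimal strategy $Y$ satisfies $Y\le Y^b$ almost surely. The strategy $Y^{b_n}$ is admissible and costs at most $(1+\frac1n)V(x,\eta)$.
\item[(iii)] If $\delta>0$ in a neighbourhood of $\eta$, then $b(\eta)=0$.
\end{itemize}
\end{thm}

\begin{proof}
Proposition \ref{p:perf}(i) gives $V(x,\eta)\ge\int_x^\infty u(y,\eta)\md y$. If the integral is finite, apply Proposition \ref{p:perf}(ii) with $H=\{u=1\}$. By Lemma \ref{l:stop}, $Y^b$ is admissible and attains the bound. This proves the formula for $V$ and the optimality of $Y^b$. The properties of $V(\cdot,\eta)$ and the finiteness of $b(\eta)$ follow, since $u(\cdot,\eta)$ is non-increasing and bounded.

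The inequalities in (i) come from Lemma \ref{l:sandwich}. They show that $u=1$ implies $u_n\ge n/(n+1)$, so $b_n\ge b$. If $y>b(\eta)$, then $u_n(y,\eta)\le u(y,\eta)<n/(n+1)$ for large $n$, and so $b_n(\eta)\le y$. The claim on $Y^{b_n}$ follows from Lemma \ref{l:sandwich} and Proposition \ref{p:perf}(ii) with $H=\{u_n\ge n/(n+1)\}$.

Let $Y$ be optimal, with passage times $\tau_y$ as in \eqref{eq:layers}. Then $\E_{x,\eta}[D_{\tau_y}]=u(x+y,\eta)$ for almost every $y$. By Lemma \ref{l:stop} and the proof of Proposition \ref{p:perf}(ii), for almost every $y$ the time $\tau_y$ is almost surely not smaller than the corresponding passage time of $Y^b$. Using a countable dense set of such $y$ and right-continuity, we get $Y\le Y^b$.

For (iii) let $x>0$, and let $\tau$ be the minimum of $1$, $T$ and the exit time of $J$ from an open neighbourhood of $\eta$ on which $\delta>0$. Then $\tau>0$ and $D_\tau<1$, so $u(x,\eta)<1$.
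\end{proof}

The formula displayed for the optimal strategy in the arXiv version of \cite[Theorem 3.7]{ek} has the running infimum of $X$ where \eqref{eq:barrier} has $X_s$. We read it as the reflection \eqref{eq:barrier}, which is the strategy described in the text of that paper.

\begin{rem}
The proof in \cite{ek} uses $V^0$ as a finite upper bound. Theorem \ref{t:main} also covers models with $V<\infty=V^0$. Let $Z_t=\mu t+\sigma W_t$ with $\mu,\sigma>0$, and let $\theta:=2\mu/\sigma^2$. At time $1$ an independent variable $K\ge0$ with $\E[K]<\infty=\E[e^K]$ is revealed. The rate is $-K$ on $[1,2)$ and zero otherwise, so that we may take $J_t=(t,K\mathbf 1_{\{t\ge1\}})$. Then $V^0\ge\E[e^K]\,\E[\sup_tY^0_t-Y^0_2]=\infty$. Now follow $Y^0$ before time $1$ and $\max\{Y^0_t,Y^0_1+K/\theta\}$ from then on. Since $\sup_{t\ge1}(Z_1-Z_t)$ is exponential with parameter $\theta$, this costs at most $\E[Y^0_1]+(\E[K]+1)/\theta$.
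\end{rem}

\subsection{Finitely many regimes}
We call Model (R) \emph{diffusive} if each $Z^i$ is the sum of a Brownian motion with drift $\mu_i$ and volatility $\sigma_i>0$ and an independent compound Poisson process with finite, possibly zero, L\'evy measure $\Pi_i$. In this case we write
\[
\cL f(x,i):=\frac{\sigma_i^2}2f''(x,i)+\mu_if'(x,i)+\int\big(f(x+z,i)-f(x,i)\big)\Pi_i({\rm d}z)+\sum_jq_{ij}f(x,j)-\delta_if(x,i).
\]
We extend $V$ and $V_n$ to $x<0$ by their integral formulas, that is, linearly with slope $-1$.

\begin{thm}\label{t:regimes}
Consider Model (R).
\begin{itemize}
\item[(i)] If one of the conditions (a), (b), (c) of Proposition \ref{p:R} holds, then $V$ is finite, positive and strictly decreasing in $x$, and $Y^b$ is optimal. Otherwise $V\equiv\infty$.
\item[(ii)] Suppose that the model is diffusive and $V$ is finite. Then $V(\cdot,i)\in\mathcal C^2[0,\infty)$,
\[
\min\big\{\cL V(x,i),\,V'(x,i)+1\big\}=0,\qquad x\ge0,
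\]
and $V''(b(i),i)=0$ whenever $b(i)>0$. Uniformly on $[0,\infty)$, we have $|V_n-V|+|V_n'-V'|=O(1/n)$ and $|V_n''-V''|=O(1/\sqrt n)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Some $Z^l$ is not non-decreasing, so $\P(Z^l_1<0)>0$. Hence, for a large integer $t_0$, the event $\{Z_{t_0}\le-1,\ J_{t_0}=j\}$ has positive $\P_i$-probability for all $i,j$. Indeed, with positive probability the chain spends at most one unit of time outside $l$ before $t_0$ and ends in $j$. Start from $(x+1,i)$ and take $\zeta=\tau^*\wedge t_0$. On the above event we have $u(X_\zeta,J_\zeta)\ge u(x,j)$. So \eqref{eq:dpp} gives a constant $c>0$ with
\begin{equation}\label{eq:harnack}
u(x+1,i)\ge c\,u(x,j)\qquad\text{for all }x\in\R\text{ and all }i,j.
\end{equation}
In particular $u>0$. The first assertion now follows from Proposition \ref{p:R} and Theorem \ref{t:main}.

Conversely, suppose that $V$ is finite at one point. By \eqref{eq:harnack}, every $u(\cdot,j)$ is integrable on $[0,\infty)$, and we can choose a finite $\beta>\max_jb(j)$. The first passage of $X$ below $\beta$ occurs no later than $\tau^*$. Thus \eqref{eq:dpp} gives
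\[
u(x+\beta,i)\ge u^0(x,i)\,\min_ju(\beta,j),
\]
and $V^0$ is finite everywhere. If $\kappa(0)<0$, then (a) holds. If $\kappa(0)=0$, then (b) holds by Proposition \ref{p:R}.

Let $\kappa(0)>0$. Put $\varphi_j:=\ln u(\cdot,j)$ and $A_L:=\{\inf_{s\le1}Z_s>\beta-L\}$. For $x\ge L$ we have $\tau^*\ge1$ on $A_L$. So \eqref{eq:dpp} with $\zeta=\tau^*\wedge1$ gives
\[
1\ge\E_i\big[D_1\exp\big(\varphi_{J_1}(x+Z_1)-\varphi_i(x)\big);A_L\big].
\]
Averaging over $x\in[L,2L]$ and applying Jensen's inequality, we get
\[
1\ge\E_i\Big[D_1\exp\Big(\frac1L\int_L^{2L}\big(\varphi_{J_1}(x+Z_1)-\varphi_i(x)\big)\md x\Big);A_L\Big].
\]
By \eqref{eq:harnack}, Lemma \ref{l:average} applies. Together with Fatou's lemma it yields $\theta\ge0$ and a positive vector $g$ such that $\E_i[D_1e^{-\theta Z_1}g_{J_1}]\le g_i$ for all $i$. Restricting to the event that $J$ does not jump before time $1$, we see that every $\psi_i(\theta)$ is finite. By \eqref{eq:FK}, $e^{F(\theta)}g\le g$. Multiplication by a positive left Perron vector gives $\kappa(\theta)\le0$. Since $\kappa(0)>0$, we have $\theta>0$, which is (c).

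(ii) Put $\chi_n(x,i):=\delta_i^-((n+1)u_n(x,i)-n)^+\in[0,\delta_i^-]$. By Lemma \ref{l:mart}, the process $u_n(X_t,J_t)-\int_0^t(\delta u_n+\chi_n)(X_s,J_s)\md s$, stopped at $T$, is a martingale. Start in state $i$ and in a bounded interval $I\subset(0,\infty)$. Stop when $X$ leaves $I$, or at the first jump of $J$ or of the compound Poisson part. These jumps occur at rate $q:=\Pi_i(\R)-q_{ii}$. Let $\tilde X$ be the Brownian part started in $x$, and let $\zeta$ be its exit time from $I$. We obtain
\[
u_n(x,i)=\E\Big[e^{-q\zeta}u_n(\tilde X_\zeta,i)+\int_0^\zeta e^{-qt}R_n(\tilde X_t)\md t\Big]
\]
with the bounded Borel function
\[
R_n(y):=\sum_{j\ne i}q_{ij}u_n(y,j)+\int u_n(y+z,i)\Pi_i({\rm d}z)-\delta_iu_n(y,i)-\chi_n(y,i).
\]
This is the Green function representation of a linear boundary value problem on $I$. It shows that $u_n(\cdot,i)$ has a locally absolutely continuous derivative on $[0,\infty)$, and that
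\begin{equation}\label{eq:ode}
\cL u_n=\chi_n\qquad\text{almost everywhere on }(0,\infty).
\end{equation}
Hence $\frac12\sigma_i^2u_n''+\mu_iu_n'$ is bounded uniformly in $n$ and $x$. As $0\le u_n\le1$, every interval of length one contains a point where $|u_n'|\le1$. By Gronwall's inequality, $|u_n'|+|u_n''|\le K$ with $K$ independent of $n$. So the uniform limit $u(\cdot,i)$ has a $K$-Lipschitz derivative, and $V(\cdot,i)\in\mathcal C^2[0,\infty)$. Taylor's formula and $0\le u-u_n\le1/n$ give $|u'-u_n'|\le1/(n\eps)+K\eps$ for all $\eps>0$. With $\eps=n^{-1/2}$ and Theorem \ref{t:main}(i), the three rates follow.

Since $u_n\to0$ at infinity and $u_n'$ is Lipschitz, also $u_n'\to0$ at infinity. As $\Pi_i$ has a finite first moment, $\cL V_n(x,i)\to0$ for $x\to\infty$. Integrating \eqref{eq:ode} thus gives $\cL V_n(x,i)=\int_x^\infty\chi_n(y,i)\md y$. This is non-negative and vanishes for $x>b_n(i)$. Letting $n\to\infty$, we find $\cL V\ge0$, with equality for $x>b(i)$. On the other hand, $V'+1=1-u\ge0$, with equality on $[0,b(i)]$. This proves the Hamilton--Jacobi--Bellman equation. If $b(i)>0$, then $V''(b(i),i)=0$ by continuity of $V''$.
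\end{proof}

In the model of \cite{ek} the barrier can now be computed directly. We use a matrix form of the first passage transform, as Jiang and Pistorius \cite{jp} do for the American put.

\begin{ex}\label{ex:two}
Let $N=2$, $q_{12}=\lambda_1>0$, $q_{21}=\lambda_2>0$, $\delta_1\le0<\delta_2$ and $Z_t=\mu t+\sigma W_t$ with $\mu,\sigma>0$. Let $d_1<d_2$ be the eigenvalues of $M:=\diag(\delta_i)-Q$. Then $\kappa(\theta)=\sigma^2\theta^2/2-\mu\theta-d_1$. By Theorem \ref{t:regimes}, $V$ is finite if and only if $d_1\ge-k$, where $k=\mu^2/(2\sigma^2)$. Since $d_2>0$, this means $\det(M+kI)\ge0$, which is \eqref{eq:sharp}. Assume this condition and define
\[
A_j:=\frac{\mu+\sqrt{\mu^2+2\sigma^2d_j}}{\sigma^2},\qquad p:=\frac{\sigma^2}2A_1A_2,\qquad\gamma:=\frac{\sigma^2}2(A_1+A_2)-\mu>0,
\]
\[
z:=1+\frac{\delta_1+p}{\lambda_1},\qquad s:=\frac{\gamma A_1A_2}{\lambda_1},\qquad q:=\delta_2+\lambda_2,\qquad a_\pm:=\frac{\mu\pm\sqrt{\mu^2+2\sigma^2q}}{\sigma^2}.
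\]
We know that $b(2)=0$. \emph{The barrier $b:=b(1)$ is positive if and only if $\delta_1<-p$. In that case it is the smallest positive solution of}
\begin{equation}\label{eq:b}
\Big(s-a_-\Big(z-\frac{\lambda_2}q\Big)\Big)e^{a_+b}-\Big(s-a_+\Big(z-\frac{\lambda_2}q\Big)\Big)e^{a_-b}=(a_+-a_-)\frac{\delta_2}q .
\end{equation}
Under \eqref{eq:EK}, the first statement is a short form of the criterion in \cite[Proposition 3.1]{ek}.

For the proof, let $G$ be the matrix with the eigenvectors of $M$ and the eigenvalues $A_1,A_2$. Then $\frac{\sigma^2}2G^2-\mu G=M$, and the Cayley--Hamilton theorem gives $G=(M+pI)/\gamma$. Let $x\ge b$, and let $\zeta$ be the hitting time of $b$. The inverse Gaussian density gives $\E[e^{-d_j\zeta};\zeta<\infty]=e^{-A_j(x-b)}$, because $d_j\ge-k$. As $\zeta$ is independent of $J$, \eqref{eq:FK} and \eqref{eq:dpp} show that the vector $u(x):=(u(x,1),u(x,2))^\top$ satisfies
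\[
u(x)=e^{-G(x-b)}u(b),\qquad x\ge b .
\]
If $b=0$, then $u(0)=(1,1)^\top$ and $0\le-u'(0,1)=(\delta_1+p)/\gamma$. If $b>0$, then $u(b,1)=1$ and $u'(b,1)=0$, so the first component of $Gu(b)$ vanishes. This gives $u(b,2)=z$ and $-u'(b,2)=\gamma\det G/\lambda_1=s$. Since $u(b,2)<1$, we get $\delta_1<-p$. Differentiating $\cL V(\cdot,2)=0$, we see that $\phi(y):=u(b-y,2)$ solves
\[
\tfrac{\sigma^2}2\phi''-\mu\phi'-q\phi+\lambda_2=0\ \text{ on }[0,b],\qquad\phi(0)=z,\quad\phi'(0)=s .
\]
Moreover, $\phi<1$ on $[0,b)$ and $\phi(b)=1$. Solving this initial value problem gives \eqref{eq:b}.

For instance, take $\mu=\sigma=1$, $\lambda_1=5$, $\lambda_2=1$ and $\delta_2=1/2$. Condition \eqref{eq:EK} requires $\delta_1>-5/3$, whereas the value is finite exactly for $\delta_1\ge-3$. At $\delta_1=-3$, equation \eqref{eq:b} reads $5e^{3b}-3e^{-b}=5$, so $b\approx0.14$. As a check, one may formally insert the parameters of \cite[Example 3.8]{ek}, where $\lambda_2=0$. Then \eqref{eq:b} reduces to $ze^{A_2b}=1$ and returns the value $b\approx1.4248$ found there.
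\end{ex}

\subsection{The Vasicek model}
In Model (V) the rate is unbounded below, and the optimal barrier turns out to be unbounded as well.

\begin{thm}\label{t:vasicek}
Consider Model (V).
\begin{itemize}
\item[(i)] If \eqref{eq:Vcond} fails, then $V\equiv\infty$.
\item[(ii)] If \eqref{eq:Vcond} holds, then $V$ is finite and $Y^b$ is optimal. The barrier $b$ is finite, non-increasing and zero on $(0,\infty)$. With $\theta:=\big(\hat\mu+\sqrt{\hat\mu^2+2\sigma^2r_\infty}\,\big)/\sigma^2$, there is a constant $c\in\R$ such that
\[
\lim_{\eta\to-\infty}\Big(b(\eta)-\frac{|\eta|}{a\theta}\Big)=c\qquad\text{and}\qquad\lim_{x\to\infty}e^{\theta x+\eta/a}\,V(x,\eta)=\frac{e^{\theta c}}\theta\quad\text{for every }\eta\in\R .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Now $\kappa>0$ on $(0,\infty)$. Let $\theta$ minimise $\kappa$ on $[0,\infty)$. Then $\kappa(\theta)\ge0$ and $\kappa'(\theta)\ge0$, so $\tau^*\le T<\infty$ holds $\P^\theta$-almost surely. By \eqref{eq:girsanov},
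\begin{equation}\label{eq:tilt}
u(x,\eta)=\E^\theta_{x,\eta}\big[\exp\big(\kappa(\theta)\tau^*+\theta Z_{\tau^*}+(r_{\tau^*}-\eta)/a\big)\big].
\end{equation}
Under $\P^\theta$, the variables $\sup_{m\le t\le m+1}|r_t|$ have Gaussian tails, uniformly in $m$. In particular, $r_t/\ln t\to0$ almost surely.

\emph{Case 1: $\theta=0$.} The drift of $X$ is non-positive, so $\P^0(T\le x^2)$ is bounded below by a positive constant independent of $x>0$. Also, $\P^0(\inf_{t\le x^2}r_t\ge-a\ln x)\to1$ as $x\to\infty$. By \eqref{eq:tilt}, $\liminf_{x\to\infty}x\,u(x,\eta)>0$.

\emph{Case 2: $\theta>0$.} Then $\kappa(\theta)>0$, and $Z$ is a driftless Brownian motion under $\P^\theta$. By the tail bound, $I:=\inf_t\big(\kappa(\theta)t/2+(r_t-\eta)/a\big)$ is integrable. Since $Z_{\tau^*}\ge-x$, Jensen's inequality applies to \eqref{eq:tilt} and gives
\[
0\ge\ln u(x,\eta)\ge\tfrac12\kappa(\theta)\E^\theta[\tau^*]+\theta\,\E^\theta[Z_{\tau^*}]+\E^\theta[I].
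\]
Thus $\E^\theta[\tau^*]<\infty$, and $\E^\theta[Z_{\tau^*}]=0$ by Wald's identity. Hence $u(x,\eta)\ge\exp(\E^\theta[I])$, a bound independent of $x$.

In both cases $u(\cdot,\eta)$ is not integrable at infinity, so $V\equiv\infty$.

\medskip
(ii) Finiteness, optimality and $b=0$ on $(0,\infty)$ follow from Proposition \ref{p:V} and Theorem \ref{t:main}. We realise all initial rates on one space through $r_t=r_t^0+\eta e^{-at}$, where $r^0$ starts in zero. Then $D$, and with it $u$ and $b$, are non-increasing in $\eta$.

The number $\theta$ is the largest zero of $\kappa$. Put $w(x,\eta):=e^{\theta x+\eta/a}u(x,\eta)$. By \eqref{eq:girsanov} and Lemma \ref{l:stop},
\begin{equation}\label{eq:w}
w(x,\eta)=\inf_{\tau\le T}\E^\theta_{x,\eta}[e^{\xi_\tau}]=\E^\theta_{x,\eta}[e^{\xi_{\tau^*}}]\le\E^\theta_{x,\eta}[w(X_\zeta,r_\zeta)]
\end{equation}
for $\zeta\le T$, with equality if $\zeta\le\tau^*$. In particular, $w$ is non-decreasing in $\eta$. Up to time $T$ we have $e^{-\xi_t}\le2f_{1/a}(X_t,r_t)$. Hence Proposition \ref{p:V}, Jensen's inequality and \eqref{eq:rT} give
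\begin{equation}\label{eq:wbounds}
\frac1{2f_{1/a}(x,\eta)}\le w(x,\eta)\le2f_{1/a}(x,\eta),\qquad x\ge0 .
\end{equation}

\emph{Step 1: as $x\to\infty$, $w(x,\eta)$ tends to a constant $w_\infty\in(0,\infty)$, locally uniformly in $\eta$.}
On $\{\tau^*<T\}$ we have $b(r_{\tau^*})\ge X_{\tau^*}>0$ almost surely, and so $r_{\tau^*}\le0$. On this event,
\[
e^{\xi_{\tau^*}}=w(X_{\tau^*},r_{\tau^*})\le w(X_{\tau^*},0)\le K:=2(1+k_{1/a}).
\]
On $\{\tau^*=T\}$ we have $e^{\xi_{\tau^*}}=e^{r_T/a}$. Fix $\eta$. By \eqref{eq:rT} with $p=2/a$, the variables $e^{\xi_{\tau^*}}$ are bounded in $L^2(\P^\theta)$, uniformly in $x\ge0$. Also, $\tau^*\le t$ implies $T\le t$ or $\inf_{s\le t}\xi_s\le\ln K$. So $\tau^*\to\infty$ in probability as $x\to\infty$, and therefore
\[
\eps(x):=\E^\theta_{x,\eta}[e^{\xi_{\tau^*}-a\tau^*}]\to0 .
\]
We use the optimal time for $(x,\eta)$ with another initial rate $z$. The inequality $e^{\lambda v}\le1+\lambda e^v$, valid for $\lambda\in[0,1]$, gives
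\[
w(x,z)\le\E^\theta_{x,\eta}\big[e^{\xi_{\tau^*}}\exp\big(e^{-a\tau^*}(z-\eta)/a\big)\big]\le w(x,\eta)+\eps(x)e^{(z-\eta)/a}.
\]
Now start in $(x+y,\eta')$ and apply \eqref{eq:w} at the first passage below $x$. With \eqref{eq:rT} we get
\[
w(x+y,\eta')\le\E^\theta_{y,\eta'}[w(x,r_T)]\le w(x,\eta)+2\eps(x)e^{-\eta/a}f_{1/a}(y,\eta').
\]
Let $y\to\infty$ and then $x\to\infty$. We obtain $\limsup_yw(y,\eta')\le\liminf_xw(x,\eta)$ for all $\eta,\eta'$. Hence there is a common limit $w_\infty$. It is positive and finite by \eqref{eq:wbounds}, and monotonicity in $\eta$ makes the convergence locally uniform.

Set $c:=\theta^{-1}\ln w_\infty$. Integrating $u$ gives the asserted limit for $V$. For $s\in\R$ we write $x_s(\eta):=(s-\eta/a)/\theta$, so that $u(x_s(\eta),\eta)=e^{-s}w(x_s(\eta),\eta)$.

\emph{Step 2: if $s>\theta c$, then $b(\eta)\le x_s(\eta)$ for all sufficiently negative $\eta$.}
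For $\eta\le0$ we have $u(x_s(\eta),\eta)\le e^{-s}w(x_s(\eta),0)$. As $\eta\to-\infty$, the right-hand side tends to $e^{-s}w_\infty<1$.

\emph{Step 3: if $s<\theta c$, then $u(x_s(\eta),\eta)\to1$ as $\eta\to-\infty$.}
Start in $(x_s(\eta),\eta)$ with $\eta<0$, and put $t_\eta:=|\eta|^{1/2}$. By \eqref{eq:w} with $\zeta=\tau^*\wedge t_\eta$,
\[
w(x_s(\eta),\eta)\ge\E^\theta\Big[\min\Big\{\inf_{t\le t_\eta}e^{\xi_t},\ w(X_{t_\eta},r_{t_\eta})\Big\}\Big].
\]
Here
\[
\xi_t=s+\frac{|\eta|}a(1-e^{-at})+\Big(\theta Z_t+\frac{r^0_t}a\Big).
\]
The last bracket is continuous, vanishes at $t=0$, and is almost surely $O(t_\eta)$ on $[0,t_\eta]$. The middle term is non-negative, and it is of order $|\eta|$ outside any neighbourhood of $t=0$. Hence $\inf_{t\le t_\eta}\xi_t\to s$ almost surely. Furthermore, $X_{t_\eta}\to\infty$, and the variables $r_{t_\eta}=r^0_{t_\eta}+\eta e^{-at_\eta}$ are tight. By Step 1, $w(X_{t_\eta},r_{t_\eta})\to w_\infty>e^s$ in probability. Fatou's lemma gives $\liminf_{\eta\to-\infty}w(x_s(\eta),\eta)\ge e^s$. Since $u\le1$, this proves the claim.

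\emph{Step 4: if $s'<\theta c$, then $b(\eta)\ge x_{s'}(\eta)$ for all sufficiently negative $\eta$.}
Choose $s\in(s',\theta c)$ and $R>0$ with $R(\theta+1/a)\le s-s'$. Consider the closed disc of radius $R$ around $(x_{s'}(\eta),\eta)$, and fix $\eps\in(0,1)$. For sufficiently negative $\eta$, the surplus is positive and the rate is at most $\eta/2$ on this disc. By Step 3 and monotonicity in $x$, we may also assume $u\ge1-\eps$ on it.

Start $(X,r)$ at the centre, under the original measure. Let $\zeta$ be the minimum of $\tau^*$ and the hitting time of the boundary circle, and let $\pi:=\P(\zeta<\tau^*)$. It\^o's formula for the squared distance to the centre gives $R^2\pi\le K'|\eta|\,\E[\zeta]$, with $K'$ independent of $\eps$ and of $\eta\le-1$. Since $D_\zeta\ge1+|\eta|\zeta/2$, the equality in \eqref{eq:dpp} yields
\[
u(x_{s'}(\eta),\eta)\ge1-\eps\pi+(1-\eps)\frac{|\eta|}2\E[\zeta]\ge1+\pi\Big(\frac{(1-\eps)R^2}{2K'}-\eps\Big).
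\]
If $\eps$ was chosen small enough, the last bracket is positive, and so $u(x_{s'}(\eta),\eta)=1$.

Steps 2 and 4 together give $b(\eta)-|\eta|/(a\theta)\to c$.
\end{proof}

\appendix
\section{Appendix}
The first auxiliary result carries a theorem of Kiefer and Wolfowitz \cite{kw} over to Model (R). We use that theorem in the following form, see also \cite[Theorem X.2.1]{asm}: \emph{if a random walk $(S_n)_{n\ge0}$ with $S_0=0$ has integrable increments of positive mean, then $\sup_n(-S_n)$ is integrable if and only if $\E[(S_1^-)^2]<\infty$.} We also use that, for a L\'evy process $L$, finiteness of $\E[(L_t^-)^2]$ does not depend on $t>0$, see \cite[Theorem 25.3]{sato}.

\begin{lem}\label{l:max}
In Model (R), let $\pi$ be the stationary distribution of $J$, $m_j:=\E[Z^j_1]$ and $\bar m:=\sum_j\pi_jm_j$. Then $\E_i[\sup_t(-Z_t)]<\infty$ if and only if $\bar m>0$ and $\E[((Z^j_1)^-)^2]<\infty$ for all $j$.
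\end{lem}

\begin{proof}
Assume the two conditions. With $\eps:=\bar m/2$ and $L^j_t:=Z^j_t-(m_j-\eps)t$ we have
\[
\sup_t(-Z_t)\le\sum_j\sup_t(-L^j_t)+\sup_tA_t,\qquad A_t:=\int_0^t(\eps-m_{J_s})\md s .
\]
Each $L^j_1$ has mean $\eps>0$. Choose $K$ with $\P(\sup_{t\le1}L^j_t\le K)\ge1/2$. The strong Markov property gives $\P(\inf_tL^j_t<-x)\le2\,\P(\inf_{n\in\mathbb N}L^j_n\le K-x)$. So $\sup_t(-L^j_t)$ is integrable by the Kiefer--Wolfowitz theorem. The Perron eigenvalue of $Q+v\diag(\eps-m_j)$ vanishes at $v=0$ and has derivative $\eps-\bar m<0$ there. For a small $v>0$ and a corresponding positive eigenvector $g$, the process $e^{vA_t}g_{J_t}$ is thus a supermartingale. Hence $\sup_tA_t$ has an exponentially bounded tail.

Conversely, let $\sup_t(-Z_t)$ be integrable. The values of $Z$ at the successive returns of $J$ to $i$ form a random walk $(S_n)$. Given $J$, the step $S_1$ is the sum of the independent variables $Z^j_{\Lambda_j}$, where $\Lambda_j$ is the time spent in $j$ during the first cycle. It is integrable, and its mean is $\bar m$ times the mean cycle length. It is not almost surely zero, since the holding times have densities and some $Z^j$ is non-zero. If $\bar m\le0$, we would therefore have $\inf_nS_n=-\infty$ almost surely. So $\bar m>0$, and the Kiefer--Wolfowitz theorem gives $\E[(S_1^-)^2]<\infty$. By conditional independence, $\E[((Z^j_{\Lambda_j})^-)^2\mid J]$ is almost surely finite. As $\Lambda_j>0$ with positive probability, the moment condition follows.
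\end{proof}

The second result extracts an exponential rate from functions satisfying an inequality such as \eqref{eq:harnack}.

\begin{lem}\label{l:average}
Let $\varphi_1,\dots,\varphi_N:\R\to\R$ be non-increasing, with $\varphi_j(x)\le\varphi_i(x+1)+K$ for all $x,i,j$. Then there are $\theta\ge0$, positive numbers $g_1,\dots,g_N$ and a sequence $L\to\infty$ along which
\[
\frac1L\int_L^{2L}\big(\varphi_j(x+z)-\varphi_i(x)\big)\md x\to\ln\frac{g_j}{g_i}-\theta z\qquad\text{for all }z\in\R\text{ and all }i,j .
\]
\end{lem}

\begin{proof}
The assumptions give $|\varphi_j(x+z)-\varphi_i(x)|\le K(2+|z|)$. We can therefore choose a sequence $L\to\infty$ along which $(\varphi_1(L)-\varphi_1(2L))/L$ converges to some $\theta\ge0$, and $L^{-1}\int_L^{2L}(\varphi_j-\varphi_1)\md x$ converges to some $\ln g_j$ for each $j$. It remains to observe that
\[
\int_L^{2L}\big(\varphi_j(x+z)-\varphi_j(x)\big)\md x=\int_0^z\big(\varphi_j(2L+y)-\varphi_j(L+y)\big)\md y
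\]
differs from $z(\varphi_1(2L)-\varphi_1(L))$ by at most $2K|z|(2+|z|)$.
\end{proof}

\end{document}
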